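# SPEED LIMITS FOR ANDERSON-TYPE METHODS WITH THE NORM-INDEPENDENT STABILITY OF EDIIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global error bound of Chen and Kelley for EDIIS holds in every norm in which the fixed point map is a contraction. We determine how much acceleration is compatible with this property. We allow any method whose iterates on affine problems lie in the usual Krylov spaces, and we require estimates to be uniform in the dimension. Suppose the method keeps its error bounded in every norm in which the contractivity constant is at most $c$. Then its worst-case r-factor on symmetric affine problems with spectrum in $[0,c]$ is at least $c^{\sigma_*}$, where $\sigma_*=2.7995\ldots$ is explicit. The exponent is sharp as $c\to1$. A restarted Anderson iteration of large depth approaches it and retains the Chen–Kelley bound for contractions on $R^N$. If boundedness is required for every contractivity constant below one, we find the optimal r-factor exactly for each $c$, and the limiting exponent is $\pi/2$.

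**Key words.** nonlinear equations, Anderson acceleration, EDIIS, lower bounds, potential theory

**AMS subject classifications.** 65H10, 65F10, 31A15

## 1. Introduction.

This paper asks how much faster the EDIIS algorithm [14] can be made without losing the global error bound proved for it by Chen and Kelley [6]. Their proof makes no use of the optimization problem that selects the coefficients. The bound therefore holds simultaneously in all norms in which the map contracts, and the user need not know any of them. On the other hand, EDIIS is no faster than Picard iteration in the experiment of [6]. We show that, in the worst case over symmetric problems of all dimensions, a Krylov-type method with such a bound cannot be more than $2.7995\ldots$ times as fast as Picard iteration. We also show that this constant cannot be lowered.

The rest of this section recalls the known theory and states the problem. Section 2 contains the lower bounds and the methods that match them. Section 3 gives three examples.

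Vectors, matrices, and maps on $R^N$ are set in bold. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm.

Let $\mathbf u^*$ be the solution of $\mathbf u=\mathbf G(\mathbf u)$, and put $\mathbf e=\mathbf u-\mathbf u^*$ and $\mathbf F(\mathbf u)=\mathbf G(\mathbf u)-\mathbf u$. Anderson acceleration [1] of depth $m$ takes

$$\mathbf u_{k+1}=\sum_{j=0}^{m_k}\alpha_j^k\,\mathbf G(\mathbf u_{k-m_k+j}),\qquad \sum_{j=0}^{m_k}\alpha_j^k=1,\qquad m_k\le\min(m,k), \tag{1.1}$$

with coefficients that minimize $\|\sum_j\alpha_j^k\mathbf F(\mathbf u_{k-m_k+j})\|_2$. EDIIS, in the form studied in [6], adds the constraints $\alpha_j^k\ge0$.

### 1.1. Convergence theory.

We state the global result of [6] in the generality that its proof provides.

THEOREM 1.1 ([6, Theorem 2.1]). *Let $\mathbf G$ map a convex set $D\subset R^N$ into itself, have a fixed point in $D$, and be a contraction with constant $c$ in some norm $\|\cdot\|$. If $\mathbf u_0\in D$ and the coefficients in (1.1) are nonnegative, then*

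$$\|\mathbf e_k\|\le c^{k/(m+1)}\|\mathbf e_0\|. \tag{1.2}$$

Suppose that $\mathbf G$ is also continuously differentiable and contracts in the norm of the optimization problem. Then the r-factor $\limsup_k\|\mathbf e_k\|^{1/k}$ of EDIIS is at most $c$ [6]. This refines the local theory of Toth and Kelley [20], and there are extensions to classes of nonsmooth maps [3, 4]. Nonnegative coefficients cannot do better, since for the scalar map $G(u)=cu$ they give $|e_k|\ge c^k|e_0|$.

Negative coefficients can do better. Anderson acceleration improves on the factor $c$ for symmetric affine problems [8, 15]. If the spectrum lies in $[0,c]$, Chebyshev iteration [9] has the factor $(1-\sqrt{1-c})/(1+\sqrt{1-c})$, so its speedup over Picard iteration is unbounded as $c\to1$. However, Anderson acceleration with $m\ge2$ can diverge for contractions with arbitrarily small constant [17]. Safeguards that test the residual restore global convergence [5, 21], provided that the map is contractive or nonexpansive in the norm used for the test.

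The closest lower bounds that we know say that the factor $c$ cannot be improved over the whole class of contractions [13, 16]. They do not limit what a method that is reliable on that class can achieve on its symmetric members. Conflicts between speed and reliability are known for particular methods, such as the heavy ball method [10] and accelerated value iteration [11]. The closest algorithm to ours is that of Barré, Taylor, and d'Aspremont [2], who study restarted Anderson acceleration with an $\ell^1$ bound on the coefficients.

### 1.2. Stable methods.

A *method* assigns a sequence $\{\mathbf u_k\}$ to each map $\mathbf G:R^N\to R^N$ and initial iterate $\mathbf u_0$. Here $\mathbf u_k$ is the approximation held after $k$ evaluations of $\mathbf G$. We make one structural assumption.

ASSUMPTION 1.1. *If $\mathbf G(\mathbf u)=\mathbf A\mathbf u+\mathbf b$ is a contraction, then $\mathbf e_k=P_k(\mathbf A)\mathbf e_0$ for a real polynomial $P_k$ of degree at most $k$ with $P_k(1)=1$.*

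The polynomial may depend on the problem in any way. The assumption covers (1.1) at any depth, with damping, regularization, restarts, or safeguards.

For $s<1$, call a method *$s$-stable* if there is a constant $C$ such that

$$\|\mathbf e_k\|\le C\|\mathbf e_0\| \tag{1.3}$$

for all $k$, $N$, and $\mathbf u_0$, all norms on $R^N$, and all maps with contractivity constant at most $s$ in that norm. Call it *$1$-stable* if it is $s$-stable for every $s<1$, with $C$ allowed to depend on $s$. By Theorem 1.1, EDIIS is $1$-stable.

Fix $c\in(0,1)$. A method has *rate $r$* if there is a constant $C'$ such that

$$\|\mathbf e_k\|_2\le C'r^k\|\mathbf e_0\|_2 \tag{1.4}$$

for all $k$, $N$, and $\mathbf u_0$, and all affine maps whose matrix is symmetric with spectrum in $[0,c]$. For $c\le s\le1$, let $R(c,s)$ be the infimum of the rates of $s$-stable methods that satisfy Assumption 1.1. The method and the constants may depend on $c$ and $s$. Uniformity in $N$ is essential, as it is in the classical Chebyshev lower bound, because Krylov methods can terminate after $N$ steps.

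To describe $R(c,s)$, put $D(\chi)=(1-\sin\chi)(1+\chi\sec\chi)$ and

$$t=\frac{\chi\sec\chi-\sin\chi}{D(\chi)},\qquad \sigma=\frac{\pi}{2D(\chi)},\qquad 0\le\chi\le\chi_*, \tag{1.5}$$

where $\chi_*=0.8603\ldots$ solves $\chi\tan\chi=1$. The numerator of $t$ is increasing, and $D'=-(\chi+\sin\chi\cos\chi)/(1+\sin\chi)$, so $t$ and $\sigma$ increase strictly with $\chi$. Also $t-1=(\chi\tan\chi-1)/D$. Hence (1.5) defines an increasing function $\sigma(t)$ on $[0,1]$, with

$$\sigma(0)=\frac\pi2,\qquad \sigma_*:=\sigma(1)=\frac{\pi}{2\max_{0\le x\le\pi/2}x\cos x}=2.7995\ldots.$$

We will prove that for $0<t\le1$

$$R(c,c^t)\ge c^{\sigma(t)}\ \text{ for all } c\in(0,1),\qquad \lim_{c\to1}\frac{\log R(c,c^t)}{\log c}=\sigma(t), \tag{1.6}$$

and that

$$R(c,1)=e^{-(1-c)K(c)},\qquad K(c)=\int_c^1\frac{dx}{\sqrt{x(x-c)(1-cx)}}. \tag{1.7}$$

The number $K(c)$ is the complete elliptic integral of the first kind with modulus $\sqrt{1-c^2}$. It tends to $\pi/2$ as $c\to1$, so the limit in (1.6) also holds for $t=0$.

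## 2. Convergence results.

The lower bound in (1.6) is Theorem 2.3, the limit is Theorem 2.6, and (1.7) is Theorem 2.8. Stability makes the polynomials $P_k$ bounded on a disk, and a good rate makes them small on an interval. We solve the extremal problem posed by these two conditions together. For the classical problem with a single set, see [7].

For a polynomial $P(z)=\sum_{j\le k}p_jz^j$, let $|P|_s=\sum_j|p_j|s^j$. Cauchy's estimates give

$$\max_{|z|\le s}|P|\le|P|_s\le(k+1)\max_{|z|\le s}|P|. \tag{2.1}$$

Expansion in Legendre polynomials gives

$$\max_{[0,c]}|P|\le(k+1)\Big(\int_0^1|P(cx)|^2dx\Big)^{1/2}. \tag{2.2}$$

We use the following standard facts [18, 19].

- **(F1)** Let a function be subharmonic and bounded above on a plane domain whose boundary contains a segment. If its upper limit is at most zero at every finite boundary point, then it is at most zero on the domain.
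- **(F2)** A continuous function that is harmonic on both sides of an analytic arc, and smooth up to it, is subharmonic if its normal derivative does not decrease across the arc. Isolated points are removable for continuous subharmonic functions.
- **(F3)** If probability measures $\mu_n$ on a fixed compact set converge weakly to $\mu$, and $z_n\to z$, then $\limsup_n\int\log|z_n-\xi|\,d\mu_n(\xi)\le\int\log|z-\xi|\,d\mu(\xi)$.

### 2.1. The lower bound.

Fix $t\in(0,1]$, let $\chi$ and $\sigma$ be given by (1.5), and put

$$s=c^t,\qquad \ell=\log(1/c),\qquad \kappa=1/D(\chi),\qquad a=\chi\tan\chi\in(0,1].$$

We work with the variable $\zeta=x+iy$, where $z=e^{\ell(\zeta-t)}$. The half-plane $x\le0$ corresponds to $0<|z|\le s$, the point $\zeta=t$ to $z=1$, and the ray

$$\Sigma=(-\infty,t-1]$$

to $(0,c]$. Let $\Gamma=\{iy:|y|\ge2\kappa\sqrt a\}$ and $x^+=\max(x,0)$. The first lemma constructs the extremal function.

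LEMMA 2.1. *There is a continuous function $U$ on the plane such that*

(i) *$U$ is harmonic off $\Gamma\cup\Sigma$, $U=0$ on $\Gamma$, $U=-\sigma$ on $\Sigma$, and $U(t)=0$;*

(ii) *$U-x^+$ is bounded;*

(iii) *$U\le0$ for $x\le0$, and $U$ is subharmonic off $\Sigma$;*

(iv) *$U+\sigma=O(|y|/|\zeta|)$ as $\zeta\to\infty$ in the sector $|y|\le-x$.*

*Proof.* Consider the map

$$\zeta=\kappa(av-1/v).$$

With $v=e^w/\sqrt a$ it reads $\zeta=2\kappa\sqrt a\sinh w$, so it takes the half-plane $\operatorname{Re}v>0$ conformally onto the complement of $\Gamma$. It takes $(0,1]$ onto $\Sigma$, because $\kappa(a-1)=t-1$. Moreover,

$$x=\kappa(a-|v|^{-2})\operatorname{Re}v,\qquad y=\kappa(a+|v|^{-2})\operatorname{Im}v. \tag{2.3}$$

For $\operatorname{Re}v>0$ and $v\notin(0,1]$ define, with principal branches,

$$U(\zeta)=\kappa\operatorname{Re}\Big(a\sqrt{v^2-1}-\arcsin\frac1v\Big). \tag{2.4}$$

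The expression in parentheses has derivative $(a+v^{-2})v/\sqrt{v^2-1}$, and $d\zeta/dv=\kappa(a+v^{-2})$. Therefore

$$U_x-iU_y=\frac{v}{\sqrt{v^2-1}}=(1-v^{-2})^{-1/2}. \tag{2.5}$$

The last power is the principal one, so it has positive real part.

(i) As $v$ approaches a nonzero imaginary number, both terms in (2.4) become imaginary, and $U\to0$. As $v$ approaches a point of $(0,1]$, the square root becomes imaginary and the real part of the arcsine tends to $\pi/2$, so $U\to-\kappa\pi/2=-\sigma$. Thus $U$ extends continuously with the stated values. The point $v=1/\sin\chi$ corresponds to $\zeta=t$, and there $U=\kappa(a\cot\chi-\chi)=0$.

(ii) The numbers $v\pm\sqrt{v^2-1}$ have product one. The plus sign gives the larger modulus, since (2.5) has positive real part. Hence $|\sqrt{v^2-1}-v|\le1$. The real part of the arcsine is bounded, so $U-\kappa a\operatorname{Re}v$ is bounded. Treating $|v|\ge1$ and $|v|<1$ separately in (2.3), we find $x^+\le\kappa a\operatorname{Re}v\le x^++\kappa$.

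(iii) If $y>0$, then $v$ is in the first quadrant and $1-v^{-2}$ is in the upper half-plane, so $U_y>0$ by (2.5). Likewise $U_y<0$ for $y<0$. Since $U=0$ on $\Gamma$, it follows that $U\le0$ on the imaginary axis. Since $U_x>0$ off $\Gamma\cup\Sigma$, we have $U\le0$ for $x\le0$.

Away from the two endpoints of $\Gamma$, the function $U$ is smooth up to $\Gamma$ from each side, with $U_x=(1+|v|^{-2})^{-1/2}$ there. By (2.3), $|v|>a^{-1/2}$ on the right side and $|v|<a^{-1/2}$ on the left. So $U_x$ increases across $\Gamma$, and (F2) applies.

(iv) In the sector $|v|<a^{-1/2}$, and so $v=O(1/|\zeta|)$. By (2.5), $|\nabla U|=O(1/|\zeta|)$. Integrate along the vertical segment from $x\in\Sigma$ to $\zeta$. ∎

LEMMA 2.2. *Let $P$ have degree at most $k$, where $k\ge1$, and let $P(1)=1$. Put $X=\max(1,\max_{|z|\le s}|P|)$. Then*

$$X^{(\sigma-1)/t}\max_{[0,c]}|P|\ge c^{\sigma k}. \tag{2.6}$$

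*Proof.* Define the real number $p\ge0$ by $s^pX=1$, and let

$$f(\zeta)=\frac{p\log|z|+\log|P(z)|}{(k+p)\ell},\qquad z=e^{\ell(\zeta-t)}.$$

This function is subharmonic, and $f(t)=0$. We have $|P(z)|\le X$ for $|z|\le s$. The maximum principle for $P(z)/z^k$ gives $|P(z)|\le X(|z|/s)^k$ for $|z|\ge s$. Hence $f\le x^+$.

Since $c^{-p}=X^{1/t}$, inequality (2.6) is equivalent to $c^p\max_{[0,c]}|P|\ge c^{\sigma(k+p)}$. Suppose it fails. Then $\sup_\Sigma f<-\sigma$.

By Lemma 2.1(i) and (ii), $f-U$ is subharmonic and bounded above on the connected complement of $\Gamma\cup\Sigma$. Its upper limits are nonpositive on $\Gamma$ and negative on $\Sigma$. By (F1), $f-U\le0$. But $f-U$ vanishes at the interior point $t$, so it vanishes identically. This contradicts its behavior at $\Sigma$. ∎

We now build one symmetric problem on which both factors in (2.6) are controlled by errors of the iteration.

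THEOREM 2.3. *Let $0<c<1$, $0<t\le1$, $s=c^t$, $\sigma=\sigma(t)$, and $k\ge1$. There are a diagonal matrix $\mathbf A$ of order $2k+2$ with spectrum in $[0,c]$, an initial iterate, and a norm $\|\cdot\|_*$ with $\|\mathbf A\|_*\le s$ for which the following holds. Every method that satisfies Assumption 1.1, applied to $\mathbf G(\mathbf u)=\mathbf A\mathbf u$, has*

$$\frac{\|\mathbf e_k\|_2}{\|\mathbf e_0\|_2}\,\max\Big(1,\frac{\|\mathbf e_k\|_*}{\|\mathbf e_0\|_*}\Big)^{(\sigma-1)/t}\ge\frac{c^{\sigma k}}{\sqrt2\,(k+1)}. \tag{2.7}$$

*In particular, $R(c,c^t)\ge c^{\sigma(t)}$.*

*Proof.* Let $\mathbf A_1$ be diagonal with distinct entries $\xi_0,\dots,\xi_k\in(0,c/(2k+2)]$. Let $\mathbf v_1$ be a Euclidean unit vector with no zero entry. The vectors $\mathbf A_1^j\mathbf v_1$, $0\le j\le k$, form a basis in which $\mathbf A_1$ is a companion matrix, a device familiar from [12]. Define a norm by

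$$\|P(\mathbf A_1)\mathbf v_1\|_\circ=|P|_s,\qquad \deg P\le k.$$

The matrix $\mathbf A_1$ multiplies the norm of each basis vector except the last by $s$. For the last, the Cayley–Hamilton theorem gives

$$\|\mathbf A_1^{k+1}\mathbf v_1\|_\circ=\prod_{i=0}^k(s+\xi_i)-s^{k+1}\le(e^{1/2}-1)s^{k+1}\le s^{k+1}.$$

The norm is a weighted $\ell^1$ norm in this basis, so $\|\mathbf A_1\|_\circ\le s$.

Let $\mathbf A_2$ be the diagonal matrix of the $k+1$ Gauss–Legendre nodes on $[0,c]$. Normalize the weights to have sum one, and let $\mathbf v_2$ be the vector of their square roots. Then $\|P(\mathbf A_2)\mathbf v_2\|_2^2=\int_0^1P(cx)^2dx$ for real $P$ of degree at most $k$.

Take $\mathbf A=\mathbf A_1\oplus\mathbf A_2$, $\mathbf u_0=\mathbf e_0=(\mathbf v_1,\mathbf v_2)$, and $\|(\mathbf x,\mathbf y)\|_*=\max(\|\mathbf x\|_\circ,\|\mathbf y\|_2)$. Since $c\le s$, we have $\|\mathbf A\|_*\le s$. Also $\|\mathbf e_0\|_*=1$ and $\|\mathbf e_0\|_2=\sqrt2$. Whichever polynomial $P_k$ the method produces, the definition of the norm and (2.2) give

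$$|P_k|_s\le\frac{\|\mathbf e_k\|_*}{\|\mathbf e_0\|_*},\qquad \max_{[0,c]}|P_k|\le\sqrt2\,(k+1)\frac{\|\mathbf e_k\|_2}{\|\mathbf e_0\|_2}. \tag{2.8}$$

Now (2.7) follows from (2.1) and Lemma 2.2. For the last assertion, insert (1.3) and (1.4) into (2.7), take $k$th roots, and let $k\to\infty$. ∎

Inequality (2.7) also measures the cost of exceeding the limit. A method with rate $r<c^{\sigma(t)}$ amplifies the error on these problems by a factor exponential in $k$. It does so in a norm in which every Picard step reduces the error.

### 2.2. Sharpness.

When $\sum_j\alpha_j=1$, the EDIIS constraint is equivalent to $\sum_j|\alpha_j|\le1$. After $j$ Picard steps the error has already been multiplied by at most $s^j$, so we may discount the $j$th coefficient by that amount. Algorithm 2.1 is the restarted scheme of [2] with this weighted constraint and with the mixing applied to the values of $\mathbf G$.

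**Algorithm 2.1** Restarted Anderson Acceleration with a Weighted Constraint

> `weighted`$(\mathbf u_0,\mathbf G,m,s)$
>
> **for** $k=0,\ m+1,\ 2(m+1),\dots$ **do**
>
> $\quad\mathbf u_{k+j}=\mathbf G(\mathbf u_{k+j-1})$ for $j=1,\dots,m$
>
> $\quad$Minimize $\|\sum_{j=0}^m\alpha_j\mathbf F(\mathbf u_{k+j})\|_2$ subject to $\sum_{j=0}^m\alpha_j=1$ and $\sum_{j=0}^m|\alpha_j|s^j\le1$
>
> $\quad\mathbf u_{k+m+1}=\sum_{j=0}^m\alpha_j\mathbf G(\mathbf u_{k+j})$
>
> **end for**

The feasible set is compact and convex, and it contains the Picard step. Each iterate costs one evaluation of $\mathbf G$, and Assumption 1.1 holds. Define

$$E_m=\min\Big\{\max_{[-c,c]}|Q|\ :\ Q\text{ real},\ \deg Q\le m,\ Q(1)=1,\ |Q|_s\le1\Big\},\qquad r_m=(cE_m)^{1/(m+1)}.$$

THEOREM 2.4. *Let $0<c\le s<1$, and let $\mathbf G$ be a contraction on $R^N$ with constant $\tilde c\le s$ in some norm. For every $\mathbf u_0$, Algorithm 2.1 satisfies*

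$$\|\mathbf e_k\|\le\tilde c^{\,k/(m+1)}\|\mathbf e_0\| \tag{2.9}$$

*in that norm. If $\mathbf G$ is differentiable at $\mathbf u^*$ and $\mathbf G'(\mathbf u^*)$ is symmetric with spectrum in $[-c,c]$, then the r-factor is at most $r_m$. Moreover, $R(c,s)\le r_m$.*

*Proof.* Consider a cycle that starts at $\mathbf u_k$, and let $Q_\alpha(z)=\sum_j\alpha_jz^j$. Using only $\sum_j\alpha_j=1$, we obtain

$$\|\mathbf e_{k+m+1}\|\le\sum_{j=0}^m|\alpha_j|\tilde c^{\,j+1}\|\mathbf e_k\|\le\tilde c\,|Q_\alpha|_s\|\mathbf e_k\|. \tag{2.10}$$

Since $|Q_\alpha|_s\le1$, we have $\|\mathbf e_{n(m+1)+j}\|\le\tilde c^{\,n+j}\|\mathbf e_0\|$ for $0\le j\le m$. This implies (2.9).

Let $\mathbf A=\mathbf G'(\mathbf u^*)$. Differentiability at $\mathbf u^*$ and compactness of the feasible set give, for $0\le j\le m$,

$$\mathbf F(\mathbf u_{k+j})=\mathbf A^j\mathbf F(\mathbf u_k)+o(\|\mathbf e_k\|),\qquad \mathbf F(\mathbf u_{k+m+1})=\mathbf A\sum_{j=0}^m\alpha_j\mathbf F(\mathbf u_{k+j})+o(\|\mathbf e_k\|).$$

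Compare $\alpha$ with the coefficients of a polynomial that attains $E_m$. Because $(1-\tilde c)\|\mathbf e\|\le\|\mathbf F(\mathbf u)\|\le(1+\tilde c)\|\mathbf e\|$, this yields

$$\|\mathbf F(\mathbf u_{k+m+1})\|_2\le(cE_m+o(1))\|\mathbf F(\mathbf u_k)\|_2.$$

The Picard steps within a cycle do not increase the error, so the r-factor is at most $r_m$.

For symmetric affine maps the remainder terms vanish, and (1.4) holds with $r=r_m$ and $C'=r_m^{-m}(1+c)/(1-c)$. The method is $s$-stable by (2.9), so $R(c,s)\le r_m$. ∎

To estimate $E_m$ we pass from subharmonic functions to polynomials by the standard discretization of the Riesz measure [19].

LEMMA 2.5. *Let $0<s\le1$ and $\gamma,\eta>0$. Let $W$ be continuous and subharmonic on the plane, with $W-\log|z|$ constant for large $|z|$. Suppose that $W\le0$ for $|z|\le s$, that $W\le-\gamma$ on $[0,c]$, and that $W(1)>-\eta$. Then for every large $n$ there is a real polynomial $Q$ of degree at most $n$ with*

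$$Q(1)=1,\qquad |Q|_s\le e^{\eta n},\qquad \max_{[0,c]}|Q|\le e^{(\eta-\gamma)n}.$$

*Proof.* Choose $\epsilon>0$ so that $\eta':=\epsilon-W(1)<\eta$. In a small disk about $1$, replace $W$ by the harmonic function with the same boundary values. The result $\widetilde W$ is subharmonic. If the disk is small enough, then $W\le\widetilde W\le W+\epsilon$.

By the Riesz representation and the behavior at infinity,

$$\widetilde W(z)=\int\log|z-\xi|\,d\mu(\xi)+\text{const},$$

where $\mu$ is a probability measure whose support is compact and omits $1$. Choose points $\xi_{n,1},\dots,\xi_{n,n}$ in the support, with repetitions allowed, whose normalized counting measures converge weakly to $\mu$. Put

$$q_n(z)=\prod_{i=1}^n\frac{z-\xi_{n,i}}{1-\xi_{n,i}}.$$

The function $\log|1-\xi|$ is continuous on the support. Hence (F3) gives, for every compact set $S$,

$$\limsup_{n\to\infty}\frac1n\log\max_S|q_n|\le\max_S\widetilde W-\widetilde W(1)\le\max_SW+\eta'.$$

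Take $Q(z)=(q_n(z)+\overline{q_n(\bar z)})/2$, and apply this estimate to the disk and to the interval. The strict inequality $\eta'<\eta$ absorbs the factor $n+1$ from (2.1). ∎

THEOREM 2.6. *Let $0<t\le1$ and $\delta>0$. There is $c_0<1$ such that, if $c_0<c<1$ and $s=c^t$, then*

$$c^{\sigma(t)}\le R(c,s)\le r_m\le c^{\sigma(t)-\delta}$$

*for all sufficiently large $m$. In particular, (1.6) holds.*

*Proof.* Only the last inequality remains to be shown. The function $U$ is not periodic in $y$, so it does not define a function of $z$. We first modify it outside a bounded set, then change variables, and then apply Lemma 2.5. Write $\sigma=\sigma(t)$, and choose $\eta>0$ with

$$\frac{\sigma-2\eta}{1+2\eta/t}>\sigma-\delta. \tag{2.11}$$

*Step 1, modification of $U$.* Put

$$h(\zeta)=\operatorname{Re}\sqrt{\zeta-t+1},\qquad V_0(\zeta)=-\sigma+(x-t+1)^+,\qquad V=\max(U-\eta h,\,V_0).$$

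The function $h$ is continuous, nonnegative, harmonic off $\Sigma$, and zero on $\Sigma$. So $V$ is continuous, and it is subharmonic off $\Sigma$ by Lemma 2.1(iii). On $\Sigma$ it equals its global minimum $-\sigma$, so the submean inequality holds there too. Thus $V$ is subharmonic on the plane. Also $V(t)\ge-\eta$, and $V\le0$ for $x\le0$ by Lemma 2.1(iii) and $\sigma>1$.

We claim that $V=V_0$ for $|\zeta|\ge\rho$, where $\rho$ depends only on $t$ and $\eta$. Outside the sector $|y|\le-x$, we have $h\to\infty$ as $\zeta\to\infty$, while $U-V_0$ is bounded by Lemma 2.1(ii). Inside the sector, the identity $y=2h\operatorname{Im}\sqrt{\zeta-t+1}$ gives

$$h\ge\frac{|y|}{2|\zeta-t+1|^{1/2}}.$$

By Lemma 2.1(iv), $U-\eta h\le-\sigma\le V_0$ there when $|\zeta|$ is large. This proves the claim.

*Step 2, change of variable.* Suppose $c$ is so close to one that $\ell\rho<\pi$. With the principal logarithm, let

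$$W(z)=\ell\,V\big(t+\ell^{-1}\log z\big).$$

By Step 1, $W=-\sigma\ell+\log^+(|z|/c)$ near the negative real axis, near zero, and near infinity. Hence $W$ extends to a continuous subharmonic function on the plane. It satisfies the hypotheses of Lemma 2.5 with $\gamma=\sigma\ell$ and with $2\eta\ell$ in place of $\eta$.

*Step 3, construction of the polynomial.* Let $Q$ be the polynomial of degree at most $n$ from Lemma 2.5. Put $p=\lceil2\eta n/t\rceil$, $d=n+p$, and $\widehat Q=z^pQ$. Then $\widehat Q(1)=1$ and $|\widehat Q|_s\le s^pe^{2\eta\ell n}\le1$. For large $n$, (2.11) gives

$$\max_{[0,c]}|\widehat Q|\le c^{(\sigma-2\eta)n}<c^{(\sigma-\delta)d}.$$

Now take $c_0=e^{-\pi/(2\rho)}$ and $c>c_0$. Apply the construction to the pair $(c^2,s^2)$, which has the same value of $t$. The polynomial $\widehat Q(z^2)$ is feasible for $E_{2d}$, and it shows that $E_{2d}^{1/(2d)}<c^{\sigma-\delta}$.

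Products of feasible polynomials are feasible, so $E_{m+m'}\le E_mE_{m'}$. By Fekete's lemma, $\lim_m r_m=\inf_mE_m^{1/m}<c^{\sigma-\delta}$. ∎

The case $t=1$ can be compared directly with the two theorems of [6].

COROLLARY 2.7. *Let $\delta>0$, let $c$ be sufficiently close to one, and let $m\ge m_0(c,\delta)$. Let $\mathbf G$ be a contraction on $R^N$ with constant $c$ in some norm. Then Algorithm 2.1 with $s=c$ satisfies (1.2) from every initial iterate. If $\mathbf G'(\mathbf u^*)$ exists and is symmetric, the r-factor is at most $c^{\sigma_*-\delta}$.*

*Proof.* The spectral radius of $\mathbf G'(\mathbf u^*)$ is at most its induced norm, which is at most $c$. Apply Theorems 2.4 and 2.6. ∎

### 2.3. Stability for all contractions.

Algorithm 2.1 needs an upper bound $s$ for the contractivity constant, and EDIIS does not. If we ask for stability without such a bound, the problem has an exact solution for every $c$.

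THEOREM 2.8. *For $0<c<1$, $R(c,1)=e^{-\gamma_0}$, where $\gamma_0=(1-c)K(c)$.*

*Proof. Step 1, the harmonic measure of $[0,c]$.* The function $\sqrt{\xi(\xi-c)(1-c\xi)}$ has a single-valued branch on $\{|\xi|<1/c\}\setminus[0,c]$ that is positive at $\xi=1$. On the unit circle this branch equals $\xi|\xi-c|$. For $|z|\le1$, define

$$\omega(z)=\frac1{K(c)}\operatorname{Re}\int_z^1\frac{d\xi}{\sqrt{\xi(\xi-c)(1-c\xi)}}.$$

The differential is purely imaginary along the unit circle and along both sides of $[0,c]$. Therefore $\omega$ is single-valued and harmonic in the slit disk, with continuous boundary values $0$ on the circle and $1$ on $[0,c]$. On the circle its outward derivative satisfies

$$-\partial_n\omega(z)=\frac1{K(c)|z-c|}\le\frac1{\gamma_0}, \tag{2.12}$$

with equality at $z=1$. Set $\omega=0$ outside the disk.

*Step 2, the lower bound.* Suppose a $1$-stable method has rate $r<1$. Let $0<\gamma<\log(1/r)$ and $\delta>0$, and choose $s$ with $\max(c,e^{-\delta})<s<1$. Apply the method to the problem of Theorem 2.3. By (2.8), for large $k$,

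$$|P_k|_1\le s^{-k}|P_k|_s\le Cs^{-k}\le e^{\delta k},\qquad \max_{[0,c]}|P_k|\le e^{-\gamma k}.$$

The maximum principle, applied in the slit disk and outside the disk, gives

$$k^{-1}\log|P_k(z)|\le\delta+\log^+|z|-\gamma\,\omega(z).$$

At $z=1+\varrho e^{i\theta}$ the right side is, by (2.12),

$$\delta+\varrho(\cos\theta)^+-(\gamma/\gamma_0)\varrho(-\cos\theta)^++O(\varrho^2),$$

and the remainder does not depend on $\delta$ or $k$. Since $P_k(1)=1$, the submean inequality yields

$$0\le\delta+(1-\gamma/\gamma_0)\varrho/\pi+O(\varrho^2).$$

Let $\delta\to0$ and then $\varrho\to0$. We obtain $\gamma\le\gamma_0$, and hence $r\ge e^{-\gamma_0}$.

*Step 3, the upper bound.* Let $W=\log^+|z|-\gamma_0\omega$. This continuous function is subharmonic across the unit circle by (2.12) and (F2). It takes its minimum $-\gamma_0$ on $[0,c]$ and is harmonic elsewhere. So it is subharmonic on the plane. Since $W(1)=0$, Lemma 2.5 applies with $s=1$ and every $\eta>0$. Hence there are positive numbers $\eta_n\to0$ and real polynomials $Q_n$ of degree at most $n$ with

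$$Q_n(1)=1,\qquad |Q_n|_1\le e^{n\eta_n},\qquad \max_{[0,c]}|Q_n|\le e^{(\eta_n-\gamma_0)n}.$$

Put $p_n=\lceil n\sqrt{\eta_n}\rceil$. Run cycles as in Algorithm 2.1, but let the $n$th cycle have depth $n+p_n$ and use the coefficients of $z^{p_n}Q_n$.

For each $s<1$ we have $|z^{p_n}Q_n|_s\le s^{p_n}e^{n\eta_n}\le1$ for all but finitely many $n$. By (2.10), the method is $1$-stable.

The first $n$ cycles use $(1+o(1))n^2/2$ evaluations. On every symmetric affine problem with spectrum in $[0,c]$, they multiply the Euclidean error by at most $\exp(-(\gamma_0+o(1))n^2/2)$. The next cycle has length $O(n)$, and its Picard steps do not increase the error. Thus the method has rate $r$ for every $r>e^{-\gamma_0}$. ∎

## 3. Examples.

Theorem 2.3 uses a specially built norm and a problem that depends on $k$. The first two examples remove these features one at a time. The third shows that a simple iteration achieves much of the possible gain.

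**The maximum norm.** The lower bounds in (1.6) and (1.7) remain true if (1.3) is required only in the maximum norm, and only for symmetric matrices with nonnegative entries. It suffices to reproduce (2.8), up to constant factors, with such a matrix.

Fix $k$. Let $\varepsilon\in\{\pm1\}^J$ be a concatenation of all sign patterns of length $k+1$. Divide an index set into layers $L_1,\dots,L_J$ with $|L_j|=d^j$. Let $\mathbf B$ be the symmetric matrix whose entries are $d^{-j-1}$ between $L_j$ and $L_{j+1}$ and zero elsewhere, and put $\theta=d^{-1/2}$.

The row sums of $\mathbf B$ are at most $1+\theta^2$. Each nonzero block has Euclidean norm $\theta$, so $\|\mathbf B\|_2\le2\theta$. Therefore

$$\mathbf A_1=s(\mathbf B+2\theta\mathbf I)/(1+\theta)^2$$

has $\|\mathbf A_1\|_\infty\le s$, and its spectrum lies in $[0,c]$ when $d$ is large.

On vectors that are constant on layers, $\mathbf B$ acts by $v_j\mapsto v_{j+1}+v_{j-1}/d$, with $v_0=v_{J+1}=0$. This tends to the shift as $d\to\infty$. Let $\mathbf v_1$ equal $\varepsilon_j$ on $L_j$. For large $d$, the value of $\mathbf A_1^j\mathbf v_1$ on $L_i$ is within $s^j/2$ of $s^j\varepsilon_{i+j}$ whenever $j\le k$ and $i+j\le J$. Given a real $P$ of degree at most $k$, choose $i$ so that $\varepsilon_i,\dots,\varepsilon_{i+k}$ are the signs of its coefficients. This gives $\|P(\mathbf A_1)\mathbf v_1\|_\infty\ge|P|_s/2$.

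Let $\mathbf A_2$ be diagonal with entries $c(i-\frac12)/n$, $1\le i\le n$, and let $\mathbf v_2$ be the vector of ones. Take $n$ larger than the order of $\mathbf A_1$. Take it also so large that the midpoint rule gives at least half of $\int_0^1P(cx)^2dx$ for every real $P$ of degree at most $k$. For $\mathbf A=\mathbf A_1\oplus\mathbf A_2$ and $\mathbf e_0=(\mathbf v_1,\mathbf v_2)$ we then have

$$|P_k|_s\le2\frac{\|\mathbf e_k\|_\infty}{\|\mathbf e_0\|_\infty},\qquad \max_{[0,c]}|P_k|\le2(k+1)\frac{\|\mathbf e_k\|_2}{\|\mathbf e_0\|_2},$$

as required. The dimension here is far larger than in Theorem 2.3.

**A single problem.** Let $G(u)(x)=cx\,u(x)$ and $u_0=1$. This map is a self-adjoint contraction with constant $c$ on $L^2(0,1)$. It is also a contraction with constant $c$ on the bounded analytic functions on the unit disk. The errors of a Krylov-type method are the polynomials $e_k(x)=P_k(cx)$, which belong to both spaces. By (2.2) and Lemma 2.2 with $t=1$, if

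$$\limsup_{k\to\infty}\|e_k\|_{L^2}^{1/k}<c^{\sigma_*},$$

then $\sup_{|x|<1}|e_k(x)|$ tends to infinity exponentially fast. No uniformity of constants is assumed here.

**A two-term iteration.** Given $m\ge1$ and $r\in(0,1)$, put

$$\beta=\frac{r^m}{m+1-r^m},\qquad c=\frac{r(m+1-r^m)}{m},$$

and iterate

$$\mathbf u_{k+1}=(1+\beta)\mathbf G(\mathbf u_k)-\beta\,\mathbf G(\mathbf u_{k-m}), \tag{3.1}$$

with $\mathbf u_j=\mathbf u_0$ for $j<0$. If $r(m+1+r^m)<m$, then $(1+2\beta)c<1$. In that case the triangle inequality shows that (3.1) is $c$-stable and converges for every contraction on $R^N$ with constant at most $c$.

For an eigenvalue $\lambda$ the characteristic equation is $z^{m+1}=\lambda((1+\beta)z^m-\beta)$. Suppose that $0<\lambda\le c$ and that some root has $|z|>r$. Then $w=r/z$ lies in the open unit disk and

$$g(w):=\frac{(m+1)w-w^{m+1}}{m}=\frac c\lambda\ge1.$$

Since $\operatorname{Re}g'>0$ on the disk, $g$ is injective there. From $g(\bar w)=g(w)$ we conclude that $w$ is real. But then $g(w)<g(1)=1$, a contradiction. So the companion matrices for $\lambda\in[0,c]$ form a compact family with spectral radii at most $r$. It follows that (3.1) has every rate larger than $r$.

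With $r=1-1.28/m$ the stability condition holds for large $m$, and $\log r/\log c\to2.29\ldots$. Table 3.1 evaluates our formulas for $m=5$ and $r=0.79$, where $\beta\approx0.054$ and $c\approx0.8994$.

TABLE 3.1. *Rates on symmetric problems for $c\approx0.8994$.*

| EDIIS | Optimal $1$-stable | Iteration (3.1), $c$-stable | Lower bound for $c$-stable methods | Chebyshev |
|---|---|---|---|---|
| 0.899 | 0.847 | 0.790 | 0.743 | 0.518 |

## 4. Conclusions.

For contractions on $R^N$, nonnegative coefficients are not needed for the global bound of Chen and Kelley. That bound nevertheless rules out more than a constant speedup. For Krylov-type methods and estimates uniform in the dimension, the best speedup over Picard iteration on symmetric problems tends to $2.7995\ldots$ as $c\to1$ when stability is required up to the constant $c$. It tends to $\pi/2$ when stability is required for all contractions.

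The methods that approach these limits are restarted, and their iterates may leave a convex domain that EDIIS would preserve. We have not estimated the depth they need, and we have not determined the optimal rate at a fixed depth.
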